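# The Critical Sample Size of Orthogonal Statistical Learning with Self-Concordant Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal statistical learning fits a $d$-dimensional target parameter after plugging in an estimated nuisance. We prove excess risk bounds for self-concordant losses that require no prior localization of the estimator. For generalized linear losses and any design with leverage $O(d)$, they give the oracle rate up to $d=O(n^{2/3})$, whereas earlier analyses stop at $d=O(n^{1/2})$. The exponent rises to $3/4$ if the risk grows at most quadratically. Minimax lower bounds show that, under our assumptions, no estimator improves either exponent. We apply the results to multiplicative treatment effects, and we reach $d=O(n/\log n)$ in semi-parametric logistic regression.

## 1 Introduction

Many questions in medicine, economics and public policy concern a parameter that can be estimated only after more complicated features of the data have been learned. Orthogonal statistical learning (OSL; Foster and Syrgkanis, 2023) and double machine learning (Chernozhukov et al., 2018) arrange the two stages so that errors in the first do little harm in the second.

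Consider an outcome $Y$, confounders $X$, and the model $\mathbb E[Y\mid D,X]=\exp(\theta_0^\top D+h_0(X))$. Here $D$ lists the interactions of a treatment with $d$ possibly overlapping subgroups, and $h_0$ is a nuisance. The natural loss is not strongly convex. The regressors are sparse, and so they are far from Gaussian even after standardization. How many subgroups can $n$ observations support?

In general, let $\mathcal D_1=\{Z_i\}_{i=1}^n$ and $\mathcal D_2$ be independent i.i.d. samples from a distribution $\mathbb P$. A loss $\ell(\theta,g;z)$ depends on a target $\theta\in\mathbb R^d$ and a nuisance $g$ in a normed space $\mathcal G$, whose true value is $g_0$. Write $L(\theta,g)=\mathbb E[\ell(\theta,g;Z)]$, let $\theta_\star$ minimize $L(\cdot,g_0)$, and define the excess risk
$$\mathcal E(\theta,g_0)=L(\theta,g_0)-L(\theta_\star,g_0).$$

> **OSL Meta-Algorithm**
> - *Nuisance parameter.* Compute $\hat g$ from $\mathcal D_2$ by any method.
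> - *Target parameter.* Return a minimizer $\hat\theta$ of $L_n(\theta,\hat g)=n^{-1}\sum_{i=1}^n\ell(\theta,\hat g;Z_i)$.

For losses that are pseudo self-concordant with parameter $R$, Liu, Cinelli and Harchaoui (2022, Theorem 1) proved, in notation recalled below, that
$$\mathcal E(\hat\theta,g_0)\lesssim\frac{e^{3Rr_1}}{\kappa^2}\Big[\frac{K_1^2\,\bar d_\star\log(1/\delta)}{n}+\beta_2^2\|\hat g-g_0\|_{\mathcal G}^4\Big].\tag{1}$$
They require $n\gtrsim(K_2^2+\sigma_H^2)d^2$, and they assume that $\|\hat\theta-\theta_\star\|_{H_\star}<r_1\sqrt{\lambda_{\min}(H_\star)}$. The estimation error is typically of order $\sqrt{\bar d_\star/n}$. The prefactor in (1) is therefore bounded only if $n\gtrsim R^2\bar d_\star/\lambda_{\min}(H_\star)$, which is at least of order $d^2$ in the example above. The same threshold appears in the later work of Liu and Harchaoui (2022), who prove localization when there is no nuisance.

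Our main contribution is to pass this threshold with the same estimator and to locate the true one. Theorems 1 and 2 drop the localization assumption and replace $e^{3Rr_1}$ by an explicit factor. In the example they apply from $n\gtrsim d\log d$, and the factor is bounded from $n\gtrsim d^{3/2}$. Theorem 3 shows that a factor of this kind is unavoidable for every estimator. In place of localization, we assume self-concordance on all of $\mathbb R^d$, which holds in both examples of Liu et al. (2022).

Section 2 states the assumptions and results. Section 3 discusses the critical sample size and earlier work. Section 4 treats two examples, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Main Results

We fix notation, list the assumptions, and then state the theorems and outline their proofs.

### 2.1 Preliminaries

**Notation.** The score and the Hessian are $S(\theta,g;z)=\nabla_\theta\ell(\theta,g;z)$ and $H(\theta,g;z)=\nabla_\theta^2\ell(\theta,g;z)$. Their expectations are $S(\theta,g)$ and $H(\theta,g)$. The covariance of the score is $G(\theta,g)$, and its average over $m$ observations is $S_m(\theta,g)$. We assume that $S(\theta_\star,g_0)=0$ and $H_\star:=H(\theta_\star,g_0)\succ0$. Let $\mathcal G_0$ be a ball centered at $g_0$.

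We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_J^2=x^\top Jx$. Unless stated otherwise, $c$, $C$ and the constants hidden in $\lesssim$ are positive and absolute. They may change from line to line.

**Effective dimension.** Put $\Omega_g=H_\star^{-1/2}G(\theta_\star,g)H_\star^{-1/2}$ and
$$\bar d_\star=\sup_{g\in\mathcal G_0}\operatorname{Tr}(\Omega_g),\qquad\bar\omega_\star=\sup_{g\in\mathcal G_0}\|\Omega_g\|.$$
The first quantity is the profile effective dimension of Liu et al. (2022). Both may be replaced by upper bounds throughout.

**Self-concordance.** Following Marteau-Ferey et al. (2019), we measure the condition of Bach (2010) in a seminorm.

**Definition 1.** A convex $C^3$ function $f$ on $\mathbb R^d$ is pseudo self-concordant for a seminorm $|\cdot|$ if
$$\big|\mathrm D^3f(x)[u,v,v]\big|\le|u|\;\mathrm D^2f(x)[v,v]\quad\text{for all }x,u,v.\tag{2}$$

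Integration along $u$ shows that (2) is equivalent to
$$e^{-|u|}\nabla^2f(x)\preceq\nabla^2f(x+u)\preceq e^{|u|}\nabla^2f(x).\tag{3}$$
With $|u|=R\|u\|$, this is the form in which Liu et al. (2022) use self-concordance. For the logistic and Poisson losses with regressor $X$, one can take the much smaller seminorm $|u|=|X^\top u|$.

**Neyman orthogonality.** The risk is Neyman orthogonal if $\mathrm D_g\mathrm D_\theta L(\theta_\star,g_0)[u,g-g_0]=0$ for all $u\in\mathbb R^d$ and $g\in\mathcal G_0$.

### 2.2 Assumptions

Each assumption is required for all $g,\bar g\in\mathcal G_0$. The first covers both sub-Gaussian and bounded scores.

**Assumption 1 (Score concentration).** For every matrix $Q$, every $m\le n$ and every $t\ge1$, with probability at least $1-e^{-t}$,
$$\big\|QH_\star^{-1/2}[S_m(\theta_\star,g)-S(\theta_\star,g)]\big\|^2\le\frac{K_1^2}{m}\Big[\operatorname{Tr}(Q\Omega_gQ^\top)+\bar\omega_\star\|Q\|^2\,t\Big(1+\frac{K_0t}{m}\Big)\Big].$$

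The sub-Gaussian assumption of Liu et al. (2022) implies this with $K_0=0$ and their $K_1$, up to a constant. If instead $\|S(\theta_\star,g;Z)\|_{H_\star^{-1}}\le K$, it holds with $K_1\lesssim1$ and $K_0=K^2/\bar\omega_\star$. See (T1) and (T2) in Appendix D.

The two alternative conditions on the nuisance are those of Liu et al. (2022).

**Assumption 2a.** For all $u$, $|\mathrm D_g\mathrm D_\theta L(\theta_\star,\bar g)[u,g-g_0]|\le\beta_1\|u\|_{H_\star}\|g-g_0\|_{\mathcal G}$.

**Assumption 2b.** The risk is Neyman orthogonal and, for all $u$, $|\mathrm D_g^2\mathrm D_\theta L(\theta_\star,\bar g)[u,g-g_0,g-g_0]|\le\beta_2\|u\|_{H_\star}\|g-g_0\|_{\mathcal G}^2$.

We use them only through their respective consequences by Taylor's theorem,
$$\|S(\theta_\star,g)\|_{H_\star^{-1}}\le\beta_1\|g-g_0\|_{\mathcal G}\qquad\text{and}\qquad\|S(\theta_\star,g)\|_{H_\star^{-1}}\le\beta_2\|g-g_0\|_{\mathcal G}^2.\tag{4}$$

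**Assumption 3 (Self-concordance).** Each $\ell(\cdot,g;z)$ is pseudo self-concordant for a seminorm $u\mapsto\|M(g,z)u\|$, where the matrix $M(g,z)$ is measurable in $z$ and
$$\|M(g,z)H_\star^{-1/2}\|\le\bar R,\qquad\|M(g,z)H_\star^{-1/2}\|_F^2\le k\bar R^2.$$

The number $k$ counts the directions in which the curvature of one observation can change. The Euclidean condition $M=RI_d$ gives $\bar R^2=R^2/\lambda_{\min}(H_\star)$ and $k=\lambda_{\min}(H_\star)\operatorname{Tr}(H_\star^{-1})\le d$. A generalized linear loss has $k=1$.

Our last assumption concerns the Hessian at $\theta_\star$ only.

**Assumption 4.** We have $H(\theta_\star,g)\succeq\kappa H_\star$ for some $\kappa>0$. The matrix $E=H(\theta_\star,g)^{-1/2}H(\theta_\star,g;Z)H(\theta_\star,g)^{-1/2}-I_d$ satisfies $\|\mathbb E[E^2]\|\le\sigma_H^2$ and $\mathbb E[E^j]\preceq\frac12j!\,K_2^{j-2}\,\mathbb E[E^2]$ for $j\ge3$.

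If $\|E+I_d\|\le K$ almost surely, one can take $K_2=\sigma_H^2=K$.

### 2.3 Main Results

Fix $\delta\in(0,1)$. Let $\Lambda=\log(end/\delta)$ and $\nu=1+K_0+K_2+\sigma_H^2$, and define
$$\varepsilon^2=\frac{K_1^2[\bar d_\star+\bar\omega_\star\log(e/\delta)]}{\kappa^2n},\qquad
\gamma^2=\frac{\nu\Lambda}{n}+\frac{K_1^2\bar R^2}{\kappa^2n}\Big[\min\{k\bar\omega_\star,\bar d_\star\}+\bar\omega_\star\Lambda+\frac{\bar d_\star}{n}\Big],\qquad s=\gamma\bar R\varepsilon.\tag{5}$$
Here $\varepsilon^2$ is the oracle rate. The classical localization condition is $\bar R\varepsilon\lesssim1$, and our results allow $\bar R\varepsilon$ to be large.

**Theorem 1 (Fast rate).** *Let Assumptions 1, 2b, 3 and 4 hold, and put $b=\beta_2\|\hat g-g_0\|_{\mathcal G}^2/\kappa$. Suppose that $\hat g\in\mathcal G_0$, $\gamma\le c$ and $\bar Rb\le c$. Then, with probability at least $1-\delta$ given $\mathcal D_2$, the OSL estimator exists, is unique, and satisfies*
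$$\mathcal E(\hat\theta,g_0)\lesssim\big(1+\gamma^2e^{Cs^2}\big)\,\varepsilon^2+b^2.\tag{6}$$
*On the same event, $\Delta_n=-H(\theta_\star,\hat g)^{-1}[S_n(\theta_\star,\hat g)-S(\theta_\star,\hat g)]$ satisfies $\|\Delta_n\|_{H_\star}\lesssim\varepsilon$, and*
$$\|\hat\theta-\theta_\star-\Delta_n\|_{H_\star}\lesssim\gamma(1+s)\,\varepsilon+b,\tag{7}$$
$$\mathcal E(\hat\theta,g_0)\le\tfrac12e^{C(\gamma+s+s^2+\bar Rb)}\,\|\hat\theta-\theta_\star\|_{H_\star}^2.\tag{8}$$

Without orthogonality, only the nuisance term changes.

**Theorem 2 (Slow rate).** *Theorem 1 holds with Assumption 2a in place of 2b and with $b=\beta_1\|\hat g-g_0\|_{\mathcal G}/\kappa$.*

When $\gamma$, $s$, $\bar Rb$ and $b/\varepsilon$ tend to zero, (7) and (8) give $\mathcal E(\hat\theta,g_0)\le\frac12\|\Delta_n\|_{H_\star}^2+o(\varepsilon^2)$. This is the leading term of the fixed-dimension asymptotics, with its exact constant.

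We say that the risk grows at most quadratically if $\mathcal E(\theta,g_0)\le\mathcal K\|\theta-\theta_\star\|_{H_\star}^2$ for all $\theta$. In that case (7) gives
$$\mathcal E(\hat\theta,g_0)\lesssim\mathcal K\big[(1+\gamma^2s^2)\,\varepsilon^2+b^2\big].\tag{9}$$

The next theorem shows that the exponent $s^2$ in (6) and the factor $\gamma^2s^2$ in (9) are of the right order.

**Theorem 3 (Lower bounds).** *Let $d=mk+1$ for integers $m,k$ with $2\le m\le\bar R^2$ and $\log n\le k\le n/\bar R^2$. Put $\gamma_0^2=\bar R^2k/n$ and $s_0^2=\bar R^4kd/n^2$, and suppose that $s_0^2\ge C\log n$. For each statement below there are a loss without nuisance and a finite family of distributions satisfying Assumptions 1, 3 and 4, with these values of $\bar R$ and $k$ and with*
$$\kappa=1,\qquad K_1,\bar\omega_\star\lesssim1,\qquad\bar d_\star\lesssim d,\qquad\nu\lesssim\bar R^2.$$

*(a) Every estimator has excess risk at least $e^{cs_0^2}$ with probability at least $2/5$ under some member of the family.*

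*(b) All the risks grow at most quadratically with $\mathcal K=3$, and every estimator has excess risk at least $c\gamma_0^2s_0^2\,d/n$ with probability at least $2/5$ under some member of the family.*

For these parameter values and constant $\delta$, (5) gives $\varepsilon^2\asymp d/n$, $\gamma\asymp\gamma_0$ and $s\asymp s_0$.

We now outline the proof of the upper bounds. Condition on $\mathcal D_2$, so that $g=\hat g$ is fixed, and normalize the problem by
$$\Gamma=[H(\theta_\star,g)/\kappa]^{-1/2},\qquad f_i(x)=\kappa^{-1}\ell(\theta_\star+\Gamma x,g;Z_i),\qquad F=\frac1n\sum_{i=1}^nf_i.$$
Since $\|H_\star^{1/2}\Gamma\|\le1$, we have $\|\Gamma x\|_{H_\star}\le\|x\|$. Each $f_i$ is pseudo self-concordant for $|x|_i=\|M(g,Z_i)\Gamma x\|\le\bar R\|x\|$. The matrices $H_i=\nabla^2f_i(0)$ have mean $I_d$. Write $\nabla f_i(0)=\mu+\xi_i$ with $\xi_i$ centered, so that $\|\mu\|\le b$ by (4). Finally, put $u=-n^{-1}\sum_i\xi_i$, so that $\Gamma u=\Delta_n$.

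The usual argument applies (3) between the optimum and the estimator. It therefore needs the estimation error to be small in the seminorms $|\cdot|_i$. We use instead the following inequalities, in which the displacement $v$ is unrestricted and only the other direction is measured in the seminorm.

**Lemma 4.** *Let $f$ be pseudo self-concordant for $|\cdot|$. Put $H=\nabla^2f(0)$ and $B(v)=f(v)-f(0)-\nabla f(0)^\top v$. For all $w,v\in\mathbb R^d$,*
$$|w^\top Hv|\le\|w\|_H\sqrt{2B(v)}+\tfrac32|w|\,B(v).\tag{10}$$
*If $|w|\le1$, then also*
$$\big|[\nabla f(w)-\nabla f(0)-Hw]^\top v\big|\le|w|\Big(\|w\|_H\sqrt{2B(v)}+4B(v)\Big).\tag{11}$$

Because $u$ is an average of independent vectors, $|u|_i$ is of order $\gamma$ even when $\bar R\|u\|$ is large. We therefore expand $F$ around $u$. Let $B_n(v)=F(v)-F(0)-\nabla F(0)^\top v$. Lemma 4 and a decoupling argument give the next result.

**Proposition 5.** *If $\gamma\le c$, then with probability at least $1-\delta/2$ we have $\|u\|\lesssim\varepsilon$, $\max_i|u|_i\lesssim\gamma$, $\nabla^2F(0)\succ0$, and, for all $v$,*
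$$\|v\|\lesssim\sqrt{B_n(v)}+\bar R\,B_n(v),\tag{12}$$
$$|\nabla F(u)^\top v|\lesssim(\gamma\varepsilon+b)\sqrt{B_n(v)}+(\gamma+\bar Rb)\,B_n(v).\tag{13}$$

It follows that the minimizer $u+v$ of $F$ has $B_n(v)\lesssim(\gamma\varepsilon+b)^2$. In the passage to the population risk, only the remainder $v$ is multiplied by $\bar R$.

**Proposition 6.** *If $\gamma\le c$, then with probability at least $1-\delta/2$, for all $a\in[0,2]$ and all $v$,*
$$\mathcal E\big(\theta_\star+\Gamma(au+v),g_0\big)\le\tfrac12e^{C\gamma+\bar R\|v\|}\,\|\Gamma(au+v)\|_{H_\star}^2.$$

## 3 Discussion

**Table 1.** Sample size at which the oracle term is $O(d/n)$, for constant $\delta$. We take $k=1$, $\bar R^2\asymp\bar d_\star\asymp K_2\asymp\nu\asymp d$, and $K_1,\bar\omega_\star,\kappa\asymp1$. This is the scaling of a generalized linear model with leverage $O(d)$.

| Result | Setting | Sufficient | Necessary for any estimator |
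|---|---|---|---|
| Liu et al. (2022) | localization assumed | $K_2^2d^2\asymp d^4$ | |
| Marteau-Ferey et al. (2019); Liu and Harchaoui (2022) | no nuisance | $d^2$ | |
| Theorems 1–3 | Assumptions 1–4 | $d^{3/2}$ | $d^{3/2}/\log d$ |
| Theorems 1–3 | at most quadratic growth | $d^{4/3}(\log d)^{2/3}$ | $d^{4/3}/(\log d)^{1/3}$ |
| Proposition 7 | logistic loss | $d\log d$ | |

**Convergence rate and critical sample size.** In the scaling of Table 1, $\gamma^2\asymp d\log n/n$ and $s^2\asymp d^3\log n/n^2$. If $d\le cn^{2/3}$, then $e^{Cs^2}\le n^{1/6}$ and $\gamma^2\lesssim n^{-1/3}\log n$, so the factor in (6) is bounded. The nuisance condition in Theorem 1 reads $\beta_2\|\hat g-g_0\|_{\mathcal G}^2\le cd^{-1/2}$. For bounded $\beta_2$, it follows from the customary rate $o(n^{-1/4})$.

The last column comes from Theorem 3 with $k'=\lceil\log n\rceil$ and $\bar R'^2=d/k'$. Indeed, Assumption 3 with $(\bar R',k')$ implies the same assumption with $(\sqrt d,1)$.

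For slightly larger $k$ the logarithmic gaps disappear. If $2\log d\le k\le\sqrt d$ and $d/k\le\bar R^2\le d$, then Theorems 1 and 3 show that the critical sample size over the class in Theorem 3 has exact order
$$\bar R^2\sqrt{kd/\log d}\quad\text{in general},\qquad\bar R^2(k^2d)^{1/3}\quad\text{under at most quadratic growth}.$$
The classical threshold is $\bar R^2d$, so the gain requires $k\ll d$. For $k=d$ we recover that threshold, up to the terms containing $\Lambda$. The lower bounds concern the whole class, and a particular loss can be easier, as Proposition 7 shows.

**Self-concordant M-estimation.** Localization by a small Newton decrement at $\theta_\star$ was used by Bach (2010), and then by Marteau-Ferey et al. (2019), Ostrovskii and Bach (2021), and Liu and Harchaoui (2022). It produces the condition $\bar R\varepsilon\lesssim1$.

Nearly linear sample sizes are known for linear predictors with regular designs. Ostrovskii and Bach (2021) assume sub-Gaussian behavior throughout a Dikin ellipsoid, and Chardon et al. (2024) treat logistic regression with Gaussian or similarly regular covariates. We do not improve on those results under their hypotheses. Theorem 3 shows that some additional hypothesis is needed for a nearly linear threshold. Jiang and Pananjady (2026) study finite-sample optimality when the population risk is globally smooth and strongly convex.

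The exponent $3/2$ has appeared for a different question, namely distributional approximation under regularity conditions on the design (Portnoy, 1985; Mammen, 1989; Lin et al., 2024). Comparing an estimator with its linearization is standard in that literature. Our use of a test direction that is small on every observation is inspired by the analysis of $\ell_1$ row sampling in Cohen and Peng (2015). The decoupling step is classical (de la Peña and Giné, 1999). We have not seen Lemma 4 elsewhere.

Theorem 3 uses two fuzzy hypotheses (Tsybakov, 2009), bump functions as in smooth functional estimation (Nemirovski, 2000; Koltchinskii and Zhilova, 2021), and soft covering by a random code (Wyner, 1975).

**Orthogonal statistical learning and double machine learning.** The fourth power of the nuisance error goes back to Foster and Syrgkanis (2023); see van der Laan (2026) for a recent account. We keep that term. Relative to (1), we remove the localization assumption, lower the sample size, and impose the Bernstein condition at a single point. The deviation term becomes additive, and the leading constant is identified.

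## 4 Applications and Examples

### 4.1 Treatment Effect Estimation

Return to the model $\mu_0:=\mathbb E[Y\mid D,X]=\exp(\theta_0^\top D+h_0(X))$. As in Gao and Hastie (2021), center the treatment at $\alpha_0(X)=\mathbb E[\mu_0D\mid X]/\mathbb E[\mu_0\mid X]$. Put $U=D-\alpha_0(X)$ and $\zeta_0=h_0+\theta_0^\top\alpha_0$. For $g=(\zeta,\alpha)$, use the loss
$$\ell(\theta,g;Z)=e^{\eta}-Y\eta,\qquad\eta=\zeta(X)+\theta^\top(D-\alpha(X)).$$
Then $\theta_\star=\theta_0$ and $H_\star=\mathbb E[\mu_0UU^\top]$.

Suppose that $0\le Y\le c_0$, $\mu_0\ge1/c_0$ and $\|U\|_{H_\star^{-1}}^2\le c_0d$. Constants in this example may depend on $c_0$. Let $\mathcal G_0$ have radius one for the norm
$$\|(\zeta,\alpha)\|_{\mathcal G}=\sup_x\max\big\{|\zeta(x)-\theta_0^\top\alpha(x)|,\ \|\alpha(x)\|_{H_\star^{-1}}\big\}.$$

Assumption 3 holds with $M=(D-\alpha(X))^\top$, $k=1$ and $\bar R^2\lesssim d$. Let $q=\zeta-\zeta_0-\theta_0^\top(\alpha-\alpha_0)$, so that $|q|\le1$. Since $\mathbb E[\mu_0U\mid X]=0$,
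$$S(\theta_\star,g)=\mathbb E\big[\mu_0(e^{q}-1)(\alpha_0-\alpha)\big],\qquad H(\theta_\star,g)\succeq e^{-1}H_\star.$$
Thus the second bound in (4) holds with $\beta_2\lesssim1$, and $\kappa=1/e$. The normalized score has norm $O(\sqrt d)$ and covariance of norm $O(1)$. The normalized Hessian has norm $O(d)$. We are therefore in the scaling of Table 1.

For $\delta\ge1/n$, $d\le cn^{2/3}$ and $\|\hat g-g_0\|_{\mathcal G}\le cd^{-1/4}$, Theorem 1 gives
$$\mathcal E(\hat\theta,g_0)\lesssim\frac{d+\log(1/\delta)}{n}+\|\hat g-g_0\|_{\mathcal G}^4.$$

**Remark 1.** At $d\asymp n^{2/3}$, the sample size condition of (1) fails. Even without that condition, an estimation error of order $\sqrt{d/n}$ forces its prefactor to be at least $\exp(cn^{1/6})$.

### 4.2 Semi-Parametric Logistic Regression

Let $\mathbb P(Y=1\mid X,W)=\sigma(\theta_0^\top X+g_0(W))$, where $Y\in\{-1,1\}$ and $\sigma$ is the sigmoid function. Take the loss $\log(1+e^{-Y(\theta^\top X+g(W))})$. It is Lipschitz in the linear predictor, and Lemma 4 then yields a nearly linear threshold.

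**Proposition 7.** *Suppose that $\|X\|_{H_\star^{-1}}\le\bar R$ and $\mathbb E[XX^\top]\preceq c_0H_\star$. If $n\ge C\bar R^2\log(en/\delta)$ and $\|\hat g-g_0\|_\infty\le c$, then, with probability at least $1-\delta$ given $\mathcal D_2$, the OSL estimator exists and*
$$\mathcal E(\hat\theta,g_0)\le C\Big[\frac{d+\log(1/\delta)}{n}+\|\hat g-g_0\|_\infty^2\Big].$$
*The constants depend only on $c_0$.*

The condition on $\mathbb E[XX^\top]$ holds whenever the true log-odds are bounded.

**Remark 2.** The bound of Liu et al. (2022) for this model multiplies both terms by $\sup\|X\|^2/\lambda_{\min}(H_\star)$, which is at least $4d$.

## 5 Conclusion

We determined how many observations OSL with a self-concordant loss needs in order to reach its oracle rate, without assuming localization. At leverage $O(d)$, the dimension may grow as $n^{2/3}$, or as $n^{3/4}$ up to logarithms when the risk grows at most quadratically. Both exponents are optimal over the class considered. The exact threshold for individual losses, such as the Poisson loss, is left open.

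## Appendix

Appendix A proves the upper bounds, Appendix B the lower bounds, and Appendix C the result on logistic regression. Appendix D states the standard inequalities (T1)–(T4).

## A Proof of Theorems 1 and 2

### Control of the Hessian

*Proof of Lemma 4.* Write $\|\cdot\|_x$ for $\|\cdot\|_{\nabla^2f(x)}$. If a symmetric bilinear form $T$ satisfies $|T[v,v]|\le a\|v\|_x^2$ for all $v$, then polarization and rescaling give $|T[w,v]|\le a\|w\|_x\|v\|_x$. We apply this to the forms in (2) and (3).

For $y\in[0,1]$, put
$$h(y)=\|v\|_{yv}^2,\qquad N(y)=\|w\|_{yv},\qquad J(y)=\int_0^y\sqrt h.$$
Then $B:=B(v)=\int_0^1(1-y)h(y)\,dy$. By the symmetry of the third derivative,
$$|(N^2)'(y)|=|\mathrm D^3f(yv)[w,w,v]|\le|w|\,N(y)\sqrt{h(y)}.$$
Hence $N(y)\le N(0)+\frac12|w|J(y)$. If $N$ vanishes somewhere, this follows by considering $\sqrt{N^2+\epsilon}$ and letting $\epsilon\to0$.

By Cauchy–Schwarz, $\int_0^12(1-y)\sqrt h\le\sqrt{2B}$ and $J(y)^2\le\int_0^yh$. Integration by parts gives $\int_0^12(1-y)JJ'=\int_0^1J^2\le B$. Therefore
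$$\int_0^12(1-y)N\sqrt h\le\|w\|_H\sqrt{2B}+\tfrac12|w|B.$$
Every $C^1$ function $\varphi$ satisfies $\varphi(0)=\int_0^12(1-y)\varphi-\int_0^1(1-y)^2\varphi'$. So, if $|\varphi|\le a_1N\sqrt h$ and $|\varphi'|\le a_2h$, then
$$|\varphi(0)|\le a_1\big(\|w\|_H\sqrt{2B}+\tfrac12|w|B\big)+a_2B.$$

For (10), take $\varphi(y)=w^\top\nabla^2f(yv)v$. Its derivative is $\mathrm D^3f(yv)[w,v,v]$, so we may take $a_1=1$ and $a_2=|w|$.

For (11), take $\varphi(y)=[\nabla f(yv+w)-\nabla f(yv)-\nabla^2f(yv)w]^\top v$. Then
$$\varphi(y)=\int_0^1w^\top[\nabla^2f(yv+tw)-\nabla^2f(yv)]v\,dt,$$
$$\varphi'(y)=v^\top[\nabla^2f(yv+w)-\nabla^2f(yv)]v-\mathrm D^3f(yv)[w,v,v].$$
By (2), (3) and $e^x-1\le2x$ on $[0,1]$, we may take $a_1=|w|$ and $a_2=3|w|$. ∎

### Control of the score

We use the normalization of Section 2.3. For $A\subset[n]$, let $\xi_A$ and $H_A$ be the averages of $\xi_i$ and $H_i$ over $A$. Put $\bar\xi=\xi_{[n]}=-u$ and $\bar H=H_{[n]}$. Let $t_0=\log(100n^3d/\delta)\le5\Lambda$. Note that $\gamma\le c$ forces $n$ to be large and $K_0t_0/n\lesssim1$.

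Call a matrix $Q$ *admissible* if $\|Q\|\le\bar R$ and $\|Q\|_F^2\le k\bar R^2$. The matrices $M(g,z)\Gamma$ and $M(g_0,z)\Gamma$ are admissible, and multiplication by a contraction preserves admissibility. An admissible $Q$ has $\operatorname{Tr}(Q\Omega_gQ^\top)\le\bar R^2\min\{k\bar\omega_\star,\bar d_\star\}$.

Apply Assumption 1 to $Q\Gamma H_\star^{1/2}/\kappa$. For a fixed admissible $Q$ and $|A|\ge n/3$, it gives an absolute constant $C_0$ with
$$\mathbb P\big(\|Q\xi_A\|>C_0\gamma y\big)\le e^{-t_0y}\qquad\text{for all }y\ge1.\tag{14}$$

*Proof of Proposition 5.*

*Step 1: a small family of splits.* Average the array $\mathbf 1\{i\in A^c,j\in A\}/(|A||A^c|)$ over all sets $A$ of size $\lfloor n/2\rfloor$. The result is $\mathbf 1\{i\ne j\}/(n(n-1))$. By Carathéodory's theorem, there are a deterministic family $\mathcal A$ of at most $n^2$ such sets and probability weights $\pi_A$ with the same average. Thus, for any scalars or vectors $a_{ij}$,
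$$\frac1{n^2}\sum_{i,j}a_{ij}=\frac{n-1}{n}\sum_{A\in\mathcal A}\frac{\pi_A}{|A||A^c|}\sum_{i\in A^c,\,j\in A}a_{ij}+\frac1{n^2}\sum_ia_{ii}.\tag{15}$$

*Step 2: the event.* Let $\varepsilon_1^2=K_1^2(\bar d_\star+\bar\omega_\star\Lambda)/(\kappa^2n)\ge\varepsilon^2$. We claim that the following bounds hold together with probability at least $1-\delta/2$.

1. $\|\bar\xi\|\lesssim\varepsilon$.
2. For all $i$: $\bar R\|\xi_i\|/n\lesssim\gamma$, $|u|_i\lesssim\gamma$ and $\|H_i\|\lesssim n\gamma^2$.
3. For all $A\in\mathcal A$: $\|\xi_A\|+\|\xi_{A^c}\|\lesssim\varepsilon_1$ and $\|H_A-I_d\|+\|H_{A^c}-I_d\|\lesssim\gamma$.
4. For all $A\in\mathcal A$ and $i\in A^c$: $|w_A|_i\lesssim\gamma$, where $w_A=(I_d-H_{A^c}^{-1})\xi_A$.

Item 1 is Assumption 1 with $t=\log(4/\delta)$. Item 3, and the bounds on $\xi_i$ and $H_i$ in item 2, follow from Assumption 1 and (T3) with $t=t_0$. For item 2 we use them with $m=1$ and note that $\nu\Lambda\le n\gamma^2$.

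Next, $|u|_i\le|\xi_{[n]\setminus\{i\}}|_i+\bar R\|\xi_i\|/n$, and (14) applies to the first term conditionally on $Z_i$.

For item 4, condition on the observations in $A^c$. If $\|H_{A^c}-I_d\|\le1/2$, then $M(g,Z_i)\Gamma(I_d-H_{A^c}^{-1})$ is admissible, and (14) applies again.

The total failure probability is at most $\delta/4+11n^3de^{-t_0}\le\delta/2$. We work on the resulting event. There $\|\bar H-I_d\|\lesssim\gamma$ by item 3, so $\bar H\succ0$.

*Step 3: proof of (12).* Write $B_n=B_n(v)$. Apply (10) to each $f_i$, average, and use Cauchy–Schwarz. For arbitrary vectors $w_1,\dots,w_n$, this gives
$$\Big|\frac1n\sum_iw_i^\top H_iv\Big|\le\Big(\frac1n\sum_i\|w_i\|_{H_i}^2\Big)^{1/2}\sqrt{2B_n}+\frac32\max_i|w_i|_i\;B_n.\tag{16}$$
For $v\neq0$, the choice $w_i=\bar H^{-1}v/\|v\|$ gives (12).

*Step 4: the linear remainder.* We show that
$$|v^\top(\bar H-I_d)\bar\xi|\lesssim\gamma\varepsilon\sqrt{B_n}+\gamma B_n.\tag{17}$$
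If $\bar d_\star\le\bar\omega_\star\Lambda$, then $\bar R\varepsilon\lesssim\gamma$. In that case (17) follows from (12) and $\|(\bar H-I_d)\bar\xi\|\lesssim\gamma\varepsilon$.

Otherwise $\varepsilon_1\lesssim\varepsilon$. Applying (15) to $a_{ij}=(H_i-I_d)\xi_j$ gives
$$(\bar H-I_d)\bar\xi=\frac{n-1}{n}\sum_{A\in\mathcal A}\pi_AH_{A^c}w_A+\frac1n\sum_iH_i\frac{\xi_i}{n}-\frac{\bar\xi}{n}.$$
We bound the inner product of each term with $v$ by the right side of (17).

For the first term, use (16) with $w_i=(n/|A^c|)\,w_A\mathbf 1\{i\in A^c\}$. Items 3 and 4 give $\|w_A\|_{H_{A^c}}\lesssim\gamma\varepsilon$ and $|w_i|_i\lesssim\gamma$, as required.

For the second term, (15) with $a_{ij}=\xi_i^\top\xi_j$ shows that
$$\frac1{n^2}\sum_i\|\xi_i\|^2\le\|\bar\xi\|^2+\max_{A\in\mathcal A}\|\xi_A\|\|\xi_{A^c}\|\lesssim\varepsilon^2.$$
By item 2, the vectors $w_i=\xi_i/n$ therefore satisfy $n^{-1}\sum_i\|w_i\|_{H_i}^2\lesssim\gamma^2\varepsilon^2$ and $|w_i|_i\lesssim\gamma$. Now use (16).

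For the third term, use (12) together with $\|\bar\xi\|/n\lesssim\gamma\varepsilon$ and $\bar R\|\bar\xi\|/n\lesssim\gamma$. This proves (17).

*Step 5: proof of (13).* With $r_i=\nabla f_i(u)-\nabla f_i(0)-H_iu$, we have
$$\nabla F(u)=\mu-(\bar H-I_d)\bar\xi+\frac1n\sum_ir_i.$$
By (12), $|\mu^\top v|\lesssim b\sqrt{B_n}+\bar Rb\,B_n$. By (11) and Cauchy–Schwarz,
$$\Big|\frac1n\sum_ir_i^\top v\Big|\le\max_i|u|_i\,\big(\|u\|_{\bar H}\sqrt{2B_n}+4B_n\big)\lesssim\gamma\varepsilon\sqrt{B_n}+\gamma B_n.$$
Together with (17), these bounds prove (13). ∎

### Control of the excess risk

*Proof of Proposition 6.* Let $Z$ be a fresh observation. Put $|x|_Z=\|M(g_0,Z)\Gamma x\|$, $H_Z=H(\theta_\star,g_0;Z)$ and $T_Z=\operatorname{Tr}(H_\star^{-1}H_Z)$. Then $H_Z\preceq T_ZH_\star$ and $\mathbb E[T_Z]=d$. Since $S(\theta_\star,g_0)=0$, Taylor's formula and (3) give
$$\mathcal E(\theta_\star+\Gamma x,g_0)\le\tfrac12\mathbb E_Z\big[e^{|x|_Z}\|\Gamma x\|_{H_Z}^2\big].$$
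Define $V=\mathbb E_Z[T_Z\,e^{2|u|_Z}\mathbf 1\{|u|_Z>C_0\gamma\}]$. We may assume that $4C_0\gamma\le1$. By Fubini's theorem and (14),
$$\mathbb E[V]\le d\sum_{y=1}^\infty e^{2C_0\gamma(y+1)-t_0y}\le6de^{-t_0}.$$
Hence $V\le1/n$ with probability at least $1-\delta/2$.

For $x=au+v$ we have $|x|_Z\le2|u|_Z+\bar R\|v\|$. Split the expectation according to whether $|u|_Z\le C_0\gamma$. The excess risk is then at most
$$\tfrac12\big(e^{2C_0\gamma}+1/n\big)e^{\bar R\|v\|}\|\Gamma x\|_{H_\star}^2.$$
Since $1/n\le\gamma$, the claim follows. ∎

*Proof of Theorems 1 and 2.* In both cases (4) gives $\|\mu\|\le b$, and the proofs are otherwise identical. Work on the events of Propositions 5 and 6, and put $\eta=\gamma\varepsilon+b$.

Since $|u|_i\le1$, (3) gives $\nabla^2f_i(u+yv)\succeq e^{-1}\nabla^2f_i(yv)$ for all $y$. By Taylor's formula and (13), for $c$ small enough,
$$F(u+v)-F(u)\ge\nabla F(u)^\top v+e^{-1}B_n(v)\ge\tfrac14B_n(v)-C\eta\sqrt{B_n(v)}.$$
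Thus $F(u+v)\le F(u)$ implies $B_n(v)\lesssim\eta^2$. By (12) and $\bar Rb\le c$, it then implies
$$\|v\|\lesssim\eta+\bar R\eta^2\lesssim\gamma(1+s)\varepsilon+b.$$
This sublevel set is therefore compact, and a minimizer $u+\hat v$ exists. It is unique because $\nabla^2F\succ0$ everywhere, by (3).

Since $\hat\theta-\theta_\star-\Delta_n=\Gamma\hat v$, we obtain (7). We also obtain $\bar R\|\hat v\|\lesssim s+s^2+\bar Rb$, so Proposition 6 with $a=1$ gives (8).

Finally, $u+\hat v$ is the midpoint of $2u$ and $2\hat v$. Convexity and two applications of Proposition 6 give
$$\mathcal E(\hat\theta,g_0)\lesssim\|u\|^2+e^{2\bar R\|\hat v\|}\|\hat v\|^2\lesssim\varepsilon^2+e^{Cs^2}(\gamma^2\varepsilon^2+b^2).$$
If $s\le1$, the exponential is bounded. If $s>1$, then $b\le1/\bar R<\gamma\varepsilon$. In both cases (6) follows. ∎

## B Proof of Theorem 3

We construct $m$ blocks of parameters, each of which pushes one shared coordinate slightly in the same direction. The direction cannot be inferred from the data, but the combined push is large.

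Put $R_0=\bar R/3$, $\tau=R_0^2/n$ and $r=\frac12e^{-21}\sqrt{k\tau}$. The hypotheses give $k\tau\le1$ and $m\le n\le e^k$.

**Lemma 8.** *There are disjoint finite sets $\mathcal C_+,\mathcal C_-$ in the ball of radius $\sqrt{k\tau}$ of $\mathbb R^k$ with the following properties. Distinct points of their union are more than $2r$ apart. The uniform mixtures $Q_\pm$ of $N(q,\tau I_k)$ over $q\in\mathcal C_\pm$ satisfy $\mathrm{TV}(Q_+^{\otimes m},Q_-^{\otimes m})\le0.15$.*

*Proof.* Draw $N=\lceil400e^{3k}\rceil\le e^{9k}$ points for each set, independently and uniformly from the ball. The separation fails with probability at most $2N^2e^{-21k}\le e^{-2}$.

Let $\varphi_q$ be the density of $N(q,\tau I_k)$, and let $\bar\varphi$ be its average over the ball. Jensen's inequality gives $\bar\varphi\ge e^{-k/2}\varphi_0$. Also $\int\varphi_q^2/\varphi_0=e^{\|q\|^2/\tau}\le e^k$. Hence
$$\mathbb E\,\chi^2(Q_\pm\,\|\,\bar\varphi)\le\frac1N\,\mathbb E\int\frac{\varphi_q^2}{\bar\varphi}\le\frac{e^{3k/2}}{N}\le\frac1{400m}.$$
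By Markov's inequality, some draw is separated and has both divergences at most $1/(100m)$. Each product $Q_\pm^{\otimes m}$ then has Kullback–Leibler divergence at most $1/100$ from $\bar\varphi^{\otimes m}$. Pinsker's inequality and the triangle inequality finish the proof. ∎

**The loss.** Fix a smooth function $\phi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. On $\mathbb R^k\times\mathbb R$, let $\Phi(t,w)=w\,\phi(\|t\|^2+w^2)$. Its second and third derivatives have operator norms bounded independently of $k$. Define
$$P(t,w)=\tfrac12\|t\|^2+\tfrac12w^2-c_1r^3\sum_{\iota=\pm1}\sum_{q\in\mathcal C_\iota}\iota\,\Phi\Big(\frac{t-q}{r},\frac wr\Big).$$
The bumps have disjoint supports and $r\le1$. For a small absolute constant $c_1\le1$, we thus have $\frac12I\preceq\nabla^2P\preceq\frac32I$ and $\|\mathrm D^3P\|\le\frac12$. Put $\rho=c_1r^2$. For $q\in\mathcal C_\iota$,
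$$P(t,w)=\tfrac12\|t\|^2+\tfrac12w^2-\iota\rho w\qquad\text{when }\|t-q\|^2+w^2\le r^2/2.\tag{18}$$

Let $T>0$ solve $4T\tanh(2T)=m\rho^2$, and put $a=\rho/(2T)$. Then
$$T\ge m\rho^2/4\ge cs_0^2,\qquad ma^2=\tanh(2T)/T\le2,\qquad a\le1.$$
Taking the constant $C$ in the theorem large enough ensures that $T\ge2\log(400n^2)$.

Let $\psi(y)=\log\cosh(y-T)+\log\cosh(y+T)$ and $p=1/(100n)$. Define an even function $\chi$ by $\chi(0)=\chi'(0)=0$ and
$$\chi''=\cosh\quad\text{in case (a)},\qquad\chi''=(p+1/\cosh)^{-1}\quad\text{in case (b)}.$$
Then $|\psi'''|\le2\psi''$ and $|\chi'''|\le\chi''$.

Write $x=R_0\theta=(y,t_1,\dots,t_m)\in\mathbb R\times(\mathbb R^k)^m$. For $z=(j,\zeta,\epsilon)\in[m]\times\mathbb R^d\times\{0,\pm1\}$, set
$$R_0^2\,\ell(\theta;z)=mP(t_j,ay)+\psi(y)-\zeta^\top x+|\epsilon|\,\chi(y-\epsilon T).$$

**The distributions.** A member of the family is specified by a sign $\iota$ and points $q_1,\dots,q_m\in\mathcal C_\iota$. The three components of $Z$ are independent:

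- $j$ is uniform on $[m]$;
- $\zeta\sim N\big((0,q_1,\dots,q_m),R_0^2I_d\big)$;
- $\epsilon=\iota$ with probability $p$, and $\epsilon=0$ otherwise.

Thus
$$R_0^2L(\theta)=\sum_{j=1}^m\big[P(t_j,ay)-q_j^\top t_j\big]+\psi(y)+p\,\chi(y-\iota T).$$
Let $x_\star=(\iota T,q_1,\dots,q_m)$. Since $aT=\rho/2\le r/2$, formula (18) holds near $x_\star$. The derivative in each $t_j$ vanishes there. The derivative in $y$ is $\iota[\tanh(2T)-ma\rho/2]=0$.

So $\theta_\star=x_\star/R_0$. The point $x_\star$ minimizes both the last term of the risk and the sum of the other terms. Consequently
$$\mathcal E(\theta)\ge p\,\chi(y-\iota T)/R_0^2.\tag{19}$$

**Verification of the assumptions.** We have $H_\star=\operatorname{diag}(h_\star,I_{mk})$ with $h_\star=ma^2+\psi''(T)+p\chi''(0)\in[1,5]$. Each individual Hessian at $\theta_\star$ has norm at most $m+5$. Hence Assumption 4 holds with $K_2,\sigma_H^2\lesssim m\le\bar R^2$.

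The loss satisfies (2) with $M$ equal to $2R_0$ times the coordinate projection onto $(y,t_j)$. Since $H_\star\succeq I_d$ and $4R_0^2(k+1)\le k\bar R^2$, Assumption 3 holds.

The score at $\theta_\star$ is the sum of a standard Gaussian vector and an independent vector. The latter is the centered version of the vector equal to $mq_j/R_0$ in block $j$ and to zero elsewhere. Its squared norm is $O(m^2/R_0^2)=O(\bar R^2)$, and its covariance has norm at most $m/R_0^2\le9$. By (T1) and (T2), Assumption 1 holds with $K_1,\bar\omega_\star\lesssim1$, $\bar d_\star\lesssim d$ and $K_0\lesssim\bar R^2$.

In case (b), $p\chi''\le1$. It follows that $\nabla^2L\preceq6I_d\preceq6H_\star$ everywhere, so we may take $\mathcal K=3$.

**Reduction to testing.** Choose $\iota$ uniformly, and then draw $q_1,\dots,q_m$ independently and uniformly from $\mathcal C_\iota$. The indices $j$ carry no information. The sample mean of the vectors $\zeta$ is sufficient for their mean, and given $\iota$ its law is $N(0,\tau)\otimes Q_\iota^{\otimes m}$. All $n$ values of $\epsilon$ vanish with probability at least $0.99$.

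By Lemma 8, the laws of the sample given $\iota=1$ and given $\iota=-1$ are within total variation distance $0.16$. Every test of $\iota$ therefore errs with probability at least $0.42$.

Apply this to the sign of the coordinate $\hat y$ of an arbitrary estimator. Under some member of the family, $|\hat y-\iota T|\ge T$ with probability at least $2/5$. On that event, (19) gives an excess risk of at least $p\chi(T)/R_0^2$.

In case (a), since $R_0^2\le n$, this is at least $e^T/(400n^2)\ge e^{T/2}\ge e^{cs_0^2}$.

In case (b), $p\chi''(y)\ge1/2$ for $y\ge\log(2/p)$, and hence for $y\ge T/2$. So $p\chi(T)\ge T^2/16$, and the excess risk is at least $cs_0^4/\bar R^2=c\gamma_0^2s_0^2\,d/n$. ∎

## C Proof of Proposition 7

Constants in this proof may depend on $c_0$. Condition on $g=\hat g$, and transform $X$ linearly so that $H_\star=I_d$. Put $\rho=\|g-g_0\|_\infty\le1$, $t=\log(e/\delta)$, and
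$$\tau=C_1\Big(\frac{d+t}{n}+\rho^2\Big),\qquad\mathcal F=\{v:\mathcal E(\theta_0+v,g_0)\le\tau\}.$$

Let $h=\sigma'(\theta_0^\top X+g_0(W))$, so that $\mathbb E[hXX^\top]=I_d$. Apply (10) to the loss as a function of the scalar predictor, take expectations, and use Cauchy–Schwarz. For every bounded function $q=q(X,W)$ and every $v\in\mathcal F$,
$$\big|\mathbb E[h\,q\,X^\top v]\big|\le\sqrt{2\tau\,\mathbb E[hq^2]}+\tfrac32\|q\|_\infty\,\tau.\tag{20}$$
The choice $q=X^\top v/\|v\|$ gives $\sup_{\mathcal F}\|v\|\le\sqrt{2\tau}+\frac32\bar R\tau$. In particular, $\mathcal F$ is compact.

**Control of the population risk.** We have $S(\theta_0,g)=\mathbb E[hqX]$ for a function with $|q|\le e^\rho-1\le2\rho$. Also $H(\theta,g)\succeq e^{-1}H(\theta,g_0)$ for all $\theta$. By (20), on the boundary of $\mathcal F$,
$$L(\theta_0+v,g)-L(\theta_0,g)\ge\tau/e-3\rho(\sqrt\tau+\tau)\ge\tau/4,$$
provided that $C_1$ is large and $c$ is small.

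**Control of the empirical process.** Let
$$V=\sup_{v\in\mathcal F}\big[(L-L_n)(\theta_0+v,g)-(L-L_n)(\theta_0,g)\big].$$
By (T4), $\mathbb E[V]\le2\,\mathbb E\sup_{\mathcal F}w^\top v$, where $w=n^{-1}\sum_i\epsilon_iX_i$ and the $\epsilon_i$ are random signs. We have $\|w\|\le\bar R$ and $\mathbb E\|w\|^2\le c_0d/n$.

For a fresh pair $(X,W)$, write $w^\top v=\mathbb E_{X,W}[h(X^\top w)(X^\top v)]$. Applying (20) to $q=X^\top w\,\mathbf 1\{|X^\top w|\le0.01\}$ gives
$$w^\top v\le\|w\|\sqrt{2\tau}+0.015\,\tau+\bar R^3\|v\|\;\mathbb P_X(|X^\top w|>0.01).$$
For fixed $X$, the variables $\epsilon_iX^\top X_i$ are bounded by $\bar R^2$ and have variance at most $c_0\bar R^2$. By Bernstein's inequality and the condition on $n$, the last probability has expectation at most $n^{-3}$. Since $\bar R^2\le n$, it follows that
$$\mathbb E[V]\le0.03\,\tau+C\sqrt{\tau d/n}+C\tau/n.$$

The loss increments are bounded by $\bar R\|v\|$ and have variance at most $c_0\|v\|^2$. By (T2), with probability at least $1-\delta$,
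$$V\le0.06\,\tau+C\sqrt{\tau(d+t)/n}+C\tau\bar R\sqrt{t/n}\le\tau/8.$$

On this event, $L_n(\theta_0+v,g)>L_n(\theta_0,g)$ on the boundary of $\mathcal F$. By convexity, a minimizer exists and every minimizer lies in $\theta_0+\mathcal F$. ∎

## D Technical Tools

**(T1)** (Hsu et al., 2012.) Suppose that $\mathbb E[e^{v^\top\xi}]\le e^{K^2\|v\|^2/2}$ for all $v$. Then, for every matrix $Q$ and every $t>0$, with probability at least $1-e^{-t}$,
$$\|Q\xi\|^2\le K^2\big(2\|Q\|_F^2+3\|Q\|^2t\big).$$
The hypothesis is inherited by $m^{-1/2}$ times a sum of $m$ independent copies of $\xi$.

**(T2)** (Talagrand's inequality; Bousquet, 2002.) Let $V=\sup_fm^{-1}\sum_{i=1}^mf(Z_i)$, where the $Z_i$ are i.i.d. and $f$ ranges over a separable class of centered functions with $|f|\le K$ and variance at most $\varsigma^2$. With probability at least $1-e^{-t}$,
$$V\le2\,\mathbb E[V]+C\varsigma\sqrt{t/m}+CKt/m.$$
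Applied to linear functionals of unit norm, this bounds the norm of an average of bounded centered vectors.

**(T3)** (Matrix Bernstein inequality; Tropp, 2012, Theorems 6.1 and 6.2.) Let $E_1,\dots,E_m$ be independent copies of the matrix $E$ in Assumption 4. With probability at least $1-2de^{-t}$,
$$\Big\|\frac1m\sum_{i=1}^mE_i\Big\|\lesssim\sigma_H\sqrt{t/m}+(1+K_2)\,t/m.$$
The upper tail uses the moment condition, and the lower tail uses $-E\preceq I_d$.

**(T4)** (Symmetrization and contraction; Ledoux and Talagrand, 1991.) If each $\psi_z:\mathbb R\to\mathbb R$ is $1$-Lipschitz and vanishes at zero, and $\epsilon_1,\dots,\epsilon_n$ are independent random signs, then
$$\mathbb E\sup_{v\in\mathcal F}\Big\{\mathbb E[\psi_Z(X^\top v)]-\frac1n\sum_{i=1}^n\psi_{Z_i}(X_i^\top v)\Big\}\le2\,\mathbb E\sup_{v\in\mathcal F}\frac1n\sum_{i=1}^n\epsilon_iX_i^\top v.$$
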